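# How Large Must the Output Weights of a Bandlimited Shallow Network Be? Two-Sided Bounds for Every Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximation power of depth-2 networks whose hidden parameters are bounded by $\lambda$. Li et al. (2023) state a positive lower bound on the error that is independent of the output weights. That statement fails, because such networks are dense. We replace it by matching lower and upper bounds in terms of $\lambda$ and the $L^2$-norm $B$ of the output weights. The bounds hold for every locally square-integrable activation, with constants independent of the activation, $\lambda$ and $B$. The activation enters through a single sequence: its distance, in the ridgelet admissibility norm, from the polynomials of degree less than $n$ on the bias interval. For tanh, once $B$ exceeds a fixed power of $\lambda+1/\lambda$, the worst-case error on the unit ball of $H^s$ has exact order $(\log(1+1/\lambda)/\log B)^s$. We also give bounds for individual targets, for random nets of finite width, and for the spectrum of the random feature kernel.

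## 1 Introduction

A random net is trained by linear regression on frozen hidden units. The range from which these units are drawn is known to have a strong effect on accuracy. The purpose of this study is to quantify that effect.

Let $g_d(x)=\sum_{j=1}^d c_j\sigma(a_j\cdot x-b_j)$ for $x\in\mathbb R^m$. We call $g_d$ *bandlimited* if its hidden parameters lie in
$$V:=\{(a,b)\in\mathbb R^m\times\mathbb R:\ |a|\le\lambda,\ |b|\le\lambda\}.$$
We consider the following training method.

- **Step I:** Draw $(a_j,b_j)$ independently and uniformly from $V$.
- **Step II:** Minimize the $L^2$ error subject to $d\sum_jc_j^2\le|V|B^2$.

Step II is ridge regression in constrained form, and we call $B$ the *budget*. As $d\to\infty$, the error for a target $f$ converges to a number $E(f;B)$, which also bounds the expected error from below at every width (Theorem 4).

Li, Sonoda, Cao, Wang and Liang (2023) assert that, for bounded self-admissible $\sigma$, the squared error is at least the energy of the ridgelet spectrum of $f$ outside $V$, whatever the $c_j$ are. This conflicts with the density theorem of Hornik (1993), and Section 3.1 gives a counterexample. A lower bound valid at all widths must therefore involve the budget. We find the sharp one.

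**Main Theorem (simplified).** *Let $\sigma\in L^2_{\rm loc}(\mathbb R)$, $s>0$ and $0<\varepsilon\le1/2$. Let $\Psi_n(r)$ be the distance from $\sigma$ to the polynomials of degree less than $n$ on $(-r,r)$, measured in the admissibility norm. For all $\lambda,B>0$,*
$$\sup_{n\ge1}\Big(\frac c{n^s}-B\,\Psi_n((1+\varepsilon)\lambda)\Big)_+\le\sup_{\|f\|_{H^s}\le1}E(f;B)\le\sup_{n\ge1}\Big(\frac C{n^s}-B\,\Psi_n((1-\varepsilon)\lambda)\Big)_+ .$$
*The constants $c,C>0$ do not depend on $\sigma$, $\lambda$ or $B$.*

This result (i) determines the error up to constant factors in the error and the budget, and a factor arbitrarily close to $1$ in the bandwidth; (ii) needs no boundedness, continuity or admissibility; and (iii) covers algebraic and logarithmic rates by one formula. It is also a quantitative form of the classical principle that nonpolynomial activations are universal: resolving frequency $n$ costs a budget of about $1/\Psi_n$.

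**Notation.** Throughout, $\Omega\subset\mathbb R^m$ is bounded and open, $K:=\overline\Omega$, and $R:=\max_{x\in K}|x|$. We write $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(K)$. Targets, activations and weights are real. The Fourier transforms in one and in $m$ variables are $\rho^\sharp(\omega)=\int\rho(t)e^{-it\omega}dt$ and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The space $H^s$ is $H^s(\mathbb R^m)$.

The polynomials of degree less than $n$ form the space $\mathcal P_n$, with $\mathcal P_0=\{0\}$. The distance $\operatorname{dist}(f,\mathcal P_n)$ is taken in $L^2(K)$, and $\Pi_n$ is the orthogonal projection of $L^2(K)$ onto $\mathcal P_{n+1}\ominus\mathcal P_n$. Noninteger subscripts are rounded down. Unnumbered constants $c,C$ may change from line to line.

## 2 Integral Representation and Ridgelet Transform

This section collects the tools we need. The propositions are proved in Appendix A.

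### 2.1 Integral Representation with a Budget

**Definition 1.** For $\sigma\in L^2_{\rm loc}(\mathbb R)$, $\gamma\in L^2(V)$ and $B,\eta>0$, put
$$S[\gamma](x):=\int_V\gamma(a,b)\,\sigma(a\cdot x-b)\,da\,db,$$
$$E(f;B):=\min_{\|\gamma\|_2\le B}\|f-S[\gamma]\|_K,\qquad J_\eta(f):=\min_\gamma\big(\|f-S[\gamma]\|_K^2+\eta^2\|\gamma\|_2^2\big).$$

The operator $S:L^2(V)\to L^2(K)$ is Hilbert–Schmidt. Its adjoint $S^*[h](a,b)=\int_Kh(x)\sigma(a\cdot x-b)dx$ is the ridgelet transform with respect to $\sigma$. Note that $J_\eta^{1/2}$ is a seminorm. For continuous $\sigma$, we define $S[\mu]$ in the same way for signed measures $\mu$ on $V$, which includes all finite bandlimited networks.

### 2.2 Admissibility Norm and Slices

For $\rho,\ell\in L^2(\mathbb R)$, put
$$\|\rho\|_{\mathcal A}^2:=(2\pi)^{m-1}\!\int|\rho^\sharp|^2|\omega|^{-m}d\omega,\qquad\|\ell\|_*^2:=(2\pi)^{-m-1}\!\int|\ell^\sharp|^2|\omega|^md\omega .$$
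Self-admissibility means $\|\rho\|_{\mathcal A}=1$. By Cauchy–Schwarz,
$$\Big|\int\rho\ell\Big|\le\frac1{2\pi}\int|\rho^\sharp\ell^\sharp|\le\|\rho\|_{\mathcal A}\|\ell\|_*.\tag{1}$$
For compactly supported $\gamma\in L^2(\mathbb R^{m+1})$, define its *slice* at $x$ and its transform by
$$\gamma_x(t):=\int\gamma(a,a\cdot x-t)\,da,\qquad\widetilde\gamma(\xi,\omega):=\int\gamma(a,b)e^{-i(a\cdot\xi-b\omega)}da\,db.$$
The following is a form of the known Plancherel theorem of ridgelet analysis (see Sonoda & Murata, 2017; Sonoda et al., 2021).

**Proposition 1.** *We have $S[\gamma](x)=\int\sigma\gamma_x$, $\ \gamma_x^\sharp(\omega)=\widetilde\gamma(\omega x,\omega)$, and $\|\gamma\|_2^2=\int_{\mathbb R^m}\|\gamma_x\|_*^2\,dx$.*

### 2.3 Profile of an Activation

**Definition 2.** For $u\in L^2(-r,r)$, let $\|u\|_{(r)}$ be the infimum of $\|\rho\|_{\mathcal A}$ over all extensions $\rho\in L^2(\mathbb R)$ of $u$. The *profile* of $\sigma$ is
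$$\Psi_n(r):=\min_{p\in\mathcal P_n}\|\sigma-p\|_{(r)}.$$

**Proposition 2.** *The following hold with $C=C(m)$.*

*(a) The quantity $\|\cdot\|_{(r)}$ is a norm, and $\|u\|_{(r)}=r^{(m+1)/2}\|u(r\,\cdot)\|_{(1)}\le Cr^{m/2}\|u\|_{L^2(-r,r)}$. The profile is nondecreasing in $r$, nonincreasing in $n$, and tends to $0$ as $n\to\infty$.*

*(b) If $\ell\in L^2$ is supported in $[-r,r]$ and orthogonal to $\mathcal P_n$, then $|\int\sigma\ell|\le\Psi_n(r)\|\ell\|_*$. There is such an $\ell$ with $\|\ell\|_*\le1$, $\|\ell\|_2\le Cr^{m/2}$ and $\int\sigma\ell=\Psi_n(r)$.*

*(c) For $p\in\mathcal P_n$, we have $\|p\|_{(1)}\le C^n\|p\|_{(1/2)}$.*

We also need to compare polynomial approximation with the Fourier tail, defined by $t_f(W)^2:=(2\pi)^{-m}\int_{|\xi|\ge W}|\widehat f|^2d\xi$.

**Proposition 3.** *For each compact $K'\subset\Omega$ there is $A_0$ such that $t_f(A_0n)\le2\operatorname{dist}(f,\mathcal P_n)$ for all $n\ge0$ and all $f\in L^2$ supported in $K'$.*

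### 2.4 Proof Idea Behind Main Theorem

The component $\Pi_nS[\gamma]$ does not change if a polynomial in $\mathcal P_n$ is subtracted from $\sigma$. We may thus use a different activation, of norm about $\Psi_n$, for each $n$. The Plancherel theorem then gives the lower bound.

For the upper bound, we would like the slices to equal $f(x)\ell/\Psi_n$, with $\ell$ from Proposition 2(b). This would reproduce $f$ at cost $\|f\|_2/\Psi_n$, but $\gamma$ would not be supported in $V$. We restore the support by replacing $f$ with a Taylor polynomial and multiplying $\widetilde\gamma$ by an entire function that is almost $1$ on a cone. The resulting error involves the profile on a slightly longer interval, where it may be much larger. A selection argument finds a degree and an interval for which this growth is at most exponential. That step is what removes all regularity assumptions on $\sigma$.

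## 3 Main Results

In this section, $\sigma\in L^2_{\rm loc}(\mathbb R)$ and $\lambda,B,\eta>0$ are arbitrary. Put
$$\lambda_+:=(1+R)\lambda,\qquad w_n(r):=\frac{\eta^2}{\eta^2+\Psi_n(r)^2}.$$
The sequence $w_n$ increases to $1$ and acts as a high-pass filter. We first bound the ridgelet energy inside $V$, and deduce lower bounds for each target.

**Theorem 1.** *For all $h,f\in L^2(K)$,*
$$\|S^*[h]\|_{L^2(V)}^2\le\sum_{n\ge0}\Psi_n(\lambda_+)^2\|\Pi_nh\|_K^2,\tag{2}$$
$$E(f;B)\ge\sup_{n}\big(\operatorname{dist}(f,\mathcal P_n)-B\Psi_n(\lambda_+)\big),\qquad J_\eta(f)\ge\sum_{n\ge0}w_n(\lambda_+)\|\Pi_nf\|_K^2.\tag{3}$$
*If $f$ is supported in a compact set $K'\subset\Omega$, then, with $A_0$ from Proposition 3,*
$$J_\eta(f)\ge\frac1{4(2\pi)^m}\int w_{|\xi|/A_0}(\lambda_+)\,|\widehat f(\xi)|^2d\xi.\tag{4}$$

The next theorem is a converse to (4), up to dilations and a small smooth remainder.

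**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $k\in\mathbb N$. There is $C=C(m,R,\varepsilon,k)$ with the following property. For every $f\in L^2(\mathbb R^m)$ and every integer $\nu\ge C$, there is $v\in H^k$ such that $\|v\|_{H^k}\le Ce^{-\nu}\|f\|_2$ and*
$$J_\eta(f-v)\le C\int w_{\nu+C|\xi|}((1-\varepsilon)\lambda)\,|\widehat f(\xi)|^2d\xi .$$

On Sobolev balls the remainder can be absorbed, and the two bounds meet. Write
$$\mathcal E_s(\lambda,B):=\sup_{\|f\|_{H^s}\le1}E(f;B).$$

**Theorem 3 (Main Theorem).** *Suppose $0\in K$, $s>0$ and $0<\varepsilon\le1/2$. There are $c,C>0$, depending only on $m,\Omega,s,\varepsilon$, such that*
$$\sup_{n\ge1}\big(cn^{-s}-B\Psi_n((1+\varepsilon)\lambda)\big)_+\le\mathcal E_s(\lambda,B)\le\sup_{n\ge1}\big(Cn^{-s}-B\Psi_n((1-\varepsilon)\lambda)\big)_+ .$$
*The lower bound already holds for targets in $C_c^\infty(\Omega)$.*

Finally, we return to finite networks by standard sampling arguments. Let $E_d(f;B)$ be the error $\|f-g_d\|_K$ produced by Steps I and II. For continuous $\sigma$, let $e_n$ be its uniform distance from $\mathcal P_n$ on $[-\lambda_+,\lambda_+]$.

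**Theorem 4.** *(a) For all $d$ and $f$, we have $\mathbb E\,E_d(f;B)\ge E(f;B)$. Almost surely, $\sup_f|E_d(f;B)-E(f;B)|\to0$ as $d\to\infty$.*

*(b) Let $\sigma$ be continuous, $n\ge1$, $0<\delta<1$ and $d\ge C(m)\,n^{2m+2}\log(2n/\delta)$. With probability at least $1-\delta$, simultaneously for all $f$ and $B$,*
$$E_d(f;2B)\le E(f;B)+3B\,(|V||K|)^{1/2}e_n .$$

The proofs are in Appendix B.

### 3.1 Technical Remarks

**Necessity of the Budget.** Theorems 1 and 3 of Li et al. (2023) state that
$$\inf_\mu\|f-S[\mu]\|_K^2\ge\|f\|_K^2-\|S^*[f]\|_{L^2(V)}^2,\tag{5}$$
where $\mu$ ranges over signed measures on $V$. Let $\sigma$ be the $m$-th derivative of $e^{-t^2/2}$, normalized so that $\|\sigma\|_{\mathcal A}=1$, and let $0\ne f\in C_c^\infty(\Omega)$. Their hypotheses then hold. The profile is strictly positive, so Theorem 3 gives $E(f;B)\to0$ as $B\to\infty$. Hence the left side of (5) is zero. The right side is at least $\|f\|_K^2-|V|\|f\|_1^2\|\sigma\|_\infty^2$, which is positive for small $\lambda$.

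One gap in their argument is in Step 2 of the proof of their Theorem 1: removing the null component of a measure need not preserve its support. Inequality (5) does become true if its left side is replaced by $J_1(f)$, as one sees by completing the square in $\gamma$.

**Necessity of the Margin.** The lower bound of Theorem 3 fails for $\varepsilon=0$. Take $K=[-1,1]$ and $\sigma(t)=(t-\lambda)_+$, so that $\Psi_n(\lambda)=0$ for all $n$. If $S^*[h]=0$ on $V$, then $\int h(x)(\pm x-t)_+dx=0$ for $0\le t\le1$, and two differentiations give $h=0$. Thus $S$ has dense range. The Sobolev ball is precompact in $L^2(K)$, so $\mathcal E_s(\lambda,B)\to0$ as $B\to\infty$.

**Other Bias Sets.** Suppose the biases range over a Borel set covered by intervals $[\beta_i-\lambda,\beta_i+\lambda]$. Adding (2) over $i$ gives the same inequality with $\Psi_n^2$ replaced by the sum of the squared profiles of $\sigma(\cdot-\beta_i)$. Theorem 2 applies, after a shift of $\sigma$, to any such interval contained in the bias set.

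## 4 Related Work and Further Remarks

Density with bounded hidden weights is due to Stinchcombe and White (1990) and Hornik (1993). Leshno et al. (1993) identified nonpolynomiality as the criterion for universality. They, and later Mhaskar (1996), produce polynomials by differentiating in $a$ at $a=0$. The factor $P(\xi/\omega)$ in our construction is that device on the Fourier side. Our contribution to it is a regularization with the optimal norm for an arbitrary activation.

The closest lower bound we know is that of Attali (2026). He compares networks with polynomials under an $\ell^1$ constraint, for analytic and Gevrey activations. In the analytic case his remainder has the form $Be^{-cn/\lambda}$. We use this comparison in (16) below and do not claim it as new. His results contain no converse in terms of $\lambda$ and $B$. Theorem 1 needs no smoothness and treats all degrees at once, and Theorem 2 supplies the converse. Yehudai and Shamir (2019) obtained lower bounds on the width or weights of random nets in a different regime, where the dimension grows.

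On the constructive side, Fu and Wang (2026) reach error $N^{-s}$ with polynomially large output weights. They use hidden weights of size $N/\log N$ for tanh and $N/\sqrt{\log N}$ for erf. Corollary 1 shows that these sizes are optimal, and it extends the trade-off to fixed and to small bandwidths. Their width estimates are much better than Theorem 4(b). Optimal rates in the width for analytic activations are also studied by Li, Mao and Xu (2026). For $\mathrm{ReLU}^k$, the critical smoothness $k+(m+1)/2$ is known (Mao et al., 2024; Liu et al., 2025), so Corollary 2 serves as a consistency check.

In kernel theory, logarithmic approximation rates for analytic kernels go back to Smale and Zhou (2003). On the sphere, rotation-invariant random feature kernels are diagonalized by spherical harmonics (Bach, 2017; Wu & Long, 2022), a tool that is unavailable on a general domain. Decay estimates for singular values on Euclidean domains appear in Ming and Yu (2026) and Chen et al. (2026). We know of no earlier two-sided estimate on such domains, for the error or for the spectrum, that is valid for every activation.

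## 5 Examples

We now evaluate the general bounds, assuming $0\in K$. The proofs are in Appendix C. In Corollaries 1 and 2, constants may depend on $\sigma,m,s,\Omega$, but not on $\lambda$ or $B$.

**Corollary 1 (Analytic activations).** *Put $y=1$ if $\sigma$ is tanh, the logistic sigmoid or softplus. Put $y=\sqrt{\log B}$ if $\sigma$ is erf, $e^{-t^2/2}$ or a derivative of $e^{-t^2/2}$. There is $C_0$ such that, for all $\lambda>0$ and $B\ge(\lambda+1/\lambda)^{C_0}$,*
$$\mathcal E_s(\lambda,B)\asymp N_*^{-s},\qquad N_*:=\frac{\log B}{\log(1+y/\lambda)}.$$
*The worst-case error has the same order for networks $S[\mu]$ with $\|\mu\|_{TV}\le B$. With probability at least $1-\delta$, it also has this order for the random net of Steps I and II, provided $d\ge CN_*^{2m+2}\log(N_*/\delta)$.*

For tanh and $\lambda\ge1$, the resolved frequency is therefore of order $\lambda\log B$. This order is the same whether the hidden parameters are sampled or optimized within $V$.

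**Corollary 2 (Powers of ReLU).** *Let $\sigma(t)=t_+^k$ with an integer $k\ge0$, and put $\alpha=k+(m+1)/2$. Then $\Psi_n(r)\asymp(r/n)^\alpha$ for $n\ge1$. If $s<\alpha$ and $B\lambda^\alpha\ge1$, then $\mathcal E_s(\lambda,B)\asymp(B\lambda^\alpha)^{-s/(\alpha-s)}$. If $s\ge\alpha$ and $B\lambda^\alpha\ge C$, then $\mathcal E_s(\lambda,B)=0$.*

**Corollary 3 (Kernel spectrum).** *For every $\sigma\in L^2_{\rm loc}(\mathbb R)$ and $0<\varepsilon\le1/2$, the singular values $s_1\ge s_2\ge\cdots$ of $S$ satisfy, with $C=C(m,\Omega,\varepsilon)$,*
$$\tfrac14\Psi_{Cj^{1/m}}((1-\varepsilon)\lambda)\le s_j\le\Psi_{(j-1)^{1/m}}(\lambda_+).$$

## 6 Conclusion and Discussion

If the activation is nonpolynomial on the bias interval, bandlimiting preserves universality, and the profile determines the size of the output weights required. This suggests an explanation for the error plateaus observed by Li et al. (2023): finite precision caps $\log B$, and so caps the resolved frequency at a multiple of $\lambda$ when $\lambda\ge1$. We have not tested this explanation numerically.

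Three questions remain open here. We have not tracked the dependence of the constants on $m$. We have not optimized the width in Theorem 4(b). For a total variation budget, we have matching bounds only for the activations of Corollary 1.

## A Proofs for Propositions

We use a standard growth estimate. For a real ball $U$ and a bounded complex set $U'$, there is $C$ such that
$$\sup_{U'}|p|\le C^n\|p\|_{L^2(U)}\qquad(p\in\mathcal P_n).\tag{6}$$
It follows by expanding $p$ in tensor Legendre polynomials on a cube inside $U$. By Cauchy's estimate, $|\partial_i^jp|\le j!\,C^n\|p\|_{L^2(U)}$ on bounded sets as well.

### A.1 Proposition 1

The substitution $b=a\cdot x-t$ gives the first two identities. For the third, substitute $\xi=\omega x$ in $\|\gamma\|_2^2=(2\pi)^{-m-1}\iint|\widetilde\gamma|^2d\xi\,d\omega$. ∎

### A.2 Proposition 2

(a) By (1), $|\int u\ell|\le\|u\|_{(r)}\|\ell\|_*$ for $\ell$ supported in $[-r,r]$. Hence the seminorm $\|\cdot\|_{(r)}$ is a norm. The scaling identity follows from $\|\rho(r\,\cdot)\|_{\mathcal A}^2=r^{-m-1}\|\rho\|_{\mathcal A}^2$.

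For $r=1$, extend $u$ by a polynomial in $\mathcal P_m$ on $(1,2)$ and by zero elsewhere, so that all moments of order less than $m$ vanish. The extension satisfies $\|\rho\|_2\le C\|u\|_2$ and $|\rho^\sharp(\omega)|\le C|\omega|^m\|u\|_2$. Therefore $\|\rho\|_{\mathcal A}\le C\|u\|_2$. Monotonicity is immediate, and $\Psi_n(r)\to0$ because polynomials are dense in $L^2(-r,r)$.

(b) The inequality follows from (1). By Hahn–Banach, there is a functional of norm at most $1$ for $\|\cdot\|_{(r)}$ that vanishes on $\mathcal P_n$ and equals $\Psi_n(r)$ at $\sigma$. By (a), it is integration against some $\ell\in L^2(-r,r)$ with $\|\ell\|_2\le Cr^{m/2}$. Extend $\ell$ by zero. Then $|\int\rho\ell|\le\|\rho\|_{\mathcal A}$ for all $\rho\in L^2$. Taking $\rho^\sharp=\ell^\sharp|\omega|^m1_{|\omega|\le T}$ and letting $T\to\infty$ gives $\|\ell\|_*\le1$.

(c) Fix $0\le\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $U=(-\frac14,\frac14)$. Since $\|\cdot\|_*\le C\|\cdot\|_{H^m}$, estimate (6) gives
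$$\|p\|_{L^2(U)}^2\le\int p\cdot\zeta p\le\|p\|_{(1/2)}\|\zeta p\|_*\le C^n\|p\|_{(1/2)}\|p\|_{L^2(U)}.$$
By (a) and (6), we also have $\|p\|_{(1)}\le C^n\|p\|_{L^2(U)}$. ∎

### A.3 Proposition 3

The case $n=0$ is trivial. For $n\ge1$, let $p\in\mathcal P_n$ attain $\Delta=\operatorname{dist}(f,\mathcal P_n)$. The set $\Omega\setminus K'$ contains a ball $U$, and $\|p\|_{L^2(U)}\le\Delta$. By (6), $|\partial_i^jp|\le n^jC^n\Delta$ on $K$ for $j\le n$.

Take an Ehrenpreis cutoff: a function $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $K'$, and $|\partial_i^j\chi|\le(Cn)^j$ for $j\le n$. It is obtained by convolving the indicator of a neighbourhood of $K'$ with $n$ mollifiers of width $c/n$. Leibniz' rule gives $\|\partial_i^n(\chi p)\|_2\le(Cn)^n\Delta$. Hence, for large $A_0$,
$$t_{\chi p}(A_0n)\le\sqrt m\,(C\sqrt m/A_0)^n\Delta\le\Delta.$$
Finally, $\|f-\chi p\|_2=\|\chi(f-p)\|_2\le\Delta$. ∎

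## B Proofs for Theorems

### B.1 Theorem 1

Abbreviate $\Psi_n=\Psi_n(\lambda_+)$ and $w_n=w_n(\lambda_+)$. By density, it suffices to prove (2) for a finite sum $h=\sum h_n$, where $h_n=\Pi_nh$.

Choose $\rho_n$ with $\|\rho_n\|_{\mathcal A}<\infty$ and $\sigma-\rho_n\in\mathcal P_n$ on $(-\lambda_+,\lambda_+)$. For $\gamma\in L^2(V)$ and $x\in K$, the slice $\gamma_x$ is supported in $[-\lambda_+,\lambda_+]$. Therefore $x\mapsto\int(\sigma-\rho_n)\gamma_x$ belongs to $\mathcal P_n$ on $K$, and is orthogonal to $h_n$. By (1) and Proposition 1,
$$\langle h,S[\gamma]\rangle=\int_K\!\int\sum_nh_n(x)\rho_n(t)\,\gamma_x(t)\,dt\,dx\le\Big(\int_K\Big\|\sum_nh_n(x)\rho_n\Big\|_{\mathcal A}^2dx\Big)^{1/2}\|\gamma\|_2 .$$
The $h_n$ are orthogonal, so the last integral equals $\sum_n\|\rho_n\|_{\mathcal A}^2\|h_n\|_K^2$. Taking infima over the $\rho_n$ proves (2).

If $h\perp\mathcal P_n$ is a unit vector and $\|\gamma\|_2\le B$, then (2) gives $\|f-S[\gamma]\|_K\ge\langle f,h\rangle-B\Psi_n$. Maximizing over $h$ proves the first part of (3).

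For the second part, put $h=\sum w_n\Pi_nf$ and $Z=\sum w_n\|\Pi_nf\|_K^2$, and let $\gamma$ attain $J_\eta(f)$. Since $w_n^2(1+\eta^{-2}\Psi_n^2)=w_n$,
$$Z=\langle f-S[\gamma],h\rangle+\langle S[\gamma],h\rangle\le J_\eta(f)^{1/2}\big(\|h\|_K^2+\eta^{-2}\|S^*[h]\|_{L^2(V)}^2\big)^{1/2}\le J_\eta(f)^{1/2}Z^{1/2}.$$
Thus $Z\le J_\eta(f)$.

With $w_{-1}=0$, we can also write $Z=\sum_n(w_n-w_{n-1})\operatorname{dist}(f,\mathcal P_n)^2$, where all terms are nonnegative. Inserting Proposition 3 and exchanging the sum with the integral gives (4). ∎

### B.2 Theorem 2

Replace $\sigma,\gamma,\eta$ by $\sigma(\lambda\,\cdot)$, $\lambda^{m+1}\gamma(\lambda\,\cdot)$ and $\lambda^{-(m+1)/2}\eta$. By Proposition 2(a), both sides of the assertion are unchanged, so we may assume $\lambda=1$. Put $R_1=R+1$ and $\mathbb B=\{|x|\le R_1\}$. We first treat one frequency band.

**Lemma 1.** *There are $c_0\in(0,1)$, $n_0$ and $C$, depending only on $m,R,\varepsilon,k$, with the following property. Let $n\ge n_0$ and $\Psi_n(1-\varepsilon)>0$. Then there exist*

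- *a number $D\ge\Psi_n(1-\varepsilon)$,*
- *a function $\ell\in L^2(\mathbb R)$ with $\|\ell\|_*\le1$, and*
- *a function $F:\mathbb R^m\times\mathbb R\to[0,1]$ with $|\nabla_xF|\le C$,*

*such that every $f\in L^2$ with $\operatorname{supp}\widehat f\subset\{|\xi|\le c_0n\}$ admits $\gamma\in L^2(V)$ satisfying*
$$\|S[\gamma]-f\|_{C^k(\mathbb B)}\le e^{-n}\|f\|_2,\tag{7}$$
$$\Big(\int_{\mathbb R^m}\|\gamma_x-D^{-1}f(x)\ell_x\|_*^2\,dx\Big)^{1/2}\le e^{-n}D^{-1}\|f\|_2,\tag{8}$$
*where $\ell_x^\sharp(\omega):=F(x,\omega)\ell^\sharp(\omega)$. In particular, $\|\gamma\|_2\le2\|f\|_2/D$.*

*Proof.* The constants $C,C_1,C_2,C_3\ge1$ below depend only on $m,R,k$. We choose $c_0$ after them, and $n_0$ last.

**Step 1. Selection of a degree and an interval.** Put $N_j=2^jn$ and $r_j=1-2^{-j}\varepsilon$ for $j\ge0$. The sequence $\Psi_{N_j}(r_j)$ has a positive first term and is bounded by $\Psi_{N_j}(1)\to0$. It therefore attains its maximum $D$ at some $j$. Write $N=N_j$, $r=r_j$, $r'=r_{j+1}$ and $\delta=r'-r$. Then
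$$D=\Psi_N(r)\ge\Psi_n(1-\varepsilon),\qquad\Psi_{2N}(r')\le D,\qquad N\delta=n\varepsilon/2 .$$

Choose $q\in\mathcal P_N$ and $p\in\mathcal P_{2N}$ with $\|\sigma-q\|_{(r)}=D$ and $\|\sigma-p\|_{(r')}\le D$. Since $1/2\le r\le r'$, we have $\|p-q\|_{(1/2)}\le2D$. Proposition 2(c) then gives $\|\sigma-q\|_{(r')}\le(1+2C^{2N})D$. Hence there is $\rho\in L^2$ with
$$\sigma-\rho\in\mathcal P_N\ \text{ on }(-r',r'),\qquad\|\rho\|_{\mathcal A}\le C_1^ND.\tag{9}$$

Let $\ell$ be the extremal function of Proposition 2(b) for $\Psi_N(r)$. Its moments of order less than $N$ vanish, so
$$\int\rho\ell=D,\qquad|\ell^\sharp(\omega)|\le C|\omega|^N/N!\le C(e|\omega|/N)^N.\tag{10}$$

**Step 2. An entire cutoff for a cone.** Say that a function on $\mathbb R^{m+1}$ has *type $t$* if it equals $\widetilde u$ for a distribution $u$ supported in $\{R_1|a|+|b|\le t\}$. Types add under multiplication.

Fix an even Schwartz function $\phi\ge0$ of type $1$ with $\phi(0)=1$. For example, take $\phi=|\widetilde u|^2$ for a smooth probability density $u$ supported near the origin. Let $Y=(Y',Y'')\in\mathbb R^m\times\mathbb R$ be a random vector with density proportional to $\phi(\delta y/N)^N$. This density has type $\delta$. Since $\int(|z|\phi(z))^Ndz\le C^N$ and $\int\phi^N\ge c2^{-N}$, we have $\mathbb E|Y|^N\le(C_2N/\delta)^N$. Set
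$$A=36R_1C_1,\qquad L=C_2A/\delta,\qquad U=|Y|/(LN),$$
so that $\mathbb EU^N\le A^{-N}$.

Fix an even smooth $\theta:\mathbb R^m\to[0,1]$ with $\theta(z)=1$ for $|z|\le1$ and $\theta(z)=0$ for $|z|\ge2$. Define
$$\Phi(\xi,\omega)=\mathbb E\,\theta\Big(\frac{\xi-Y'}{LN+4R_1|\omega-Y''|}\Big),\qquad F(x,\omega)=\Phi(\omega x,\omega).$$
The function $\Phi$ is the convolution of a bounded function with the density of $Y$, so it has type $\delta$. It is also even.

Put $T=LN+4R_1|\omega-Y''|$ and $z=(\omega x-Y')/T$. Then
$$|\omega|/T\le1/(4R_1)+U,\qquad|Y'|/T\le U .$$
In particular, $|\nabla_xF|\le C\,\mathbb E(1+U)\le C$ everywhere.

For $x\in\mathbb B$ we have $|z|\le1/4+2R_1U$. So $\theta(z)-1$ and its derivatives vanish unless $U>1/(3R_1)$, in which case $1+U\le4R_1U$. Each $x$-derivative contributes a factor $|\omega|/T\le1+U$. For $N\ge k$ this gives
$$|\partial_x^\alpha(F(x,\omega)-1)|\le C\,\mathbb E(4R_1U)^N\le C(9C_1)^{-N}\qquad(x\in\mathbb B,\ |\alpha|\le k).\tag{11}$$

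Next let $|x|\ge L$, so that $|x|\ge16R_1$, and put $t=|\omega||x|/(LN)$. If $\theta(z)\ne0$, then
$$|\omega||x|\le2LN+8R_1|\omega|+9R_1|Y|,$$
and therefore $t/2\le2+9R_1U$. For $t\ge8$ this forces $U\ge t/(36R_1)$, an event of probability at most $t^{-N}$. Thus $F(x,\omega)\le(8/t)^N$ for every $t>0$.

Split the integral defining $\|\ell_x\|_*$ at $|\omega|=N(L/|x|)^{1/2}$. Use (10) below this point, and use the bound on $F$ together with $\|\ell\|_*\le1$ above it. We obtain
$$\|\ell_x\|_*\le\big(CN^{(m+1)/2}e^N+8^N\big)(L/|x|)^{N/2}.$$
Since also $\|\ell_x\|_*\le1$ for all $x$,
$$\|\ell_x\|_*^2\le\min\{1,(C_3L/|x|)^N\}\qquad(x\in\mathbb R^m).\tag{12}$$

**Step 3. Replacing the target by a polynomial.** Put $W=c_0n$ and $M=\lceil N/4\rceil$. By Step 1, $WL=2c_0C_2AN/\varepsilon$. Let $P\in\mathcal P_M$ be the Taylor polynomial of $f$ at $0$. Fourier inversion and Cauchy–Schwarz give, for $|\alpha|\le M$ and all $x\in\mathbb R^m$,
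$$|\partial^\alpha(f-P)(x)|\le CW^{m/2+|\alpha|}\frac{(W|x|)^{M-|\alpha|}}{(M-|\alpha|)!}\|f\|_2 .$$
Choose $c_0$ so small that $8eC_3WL/N\le e^{-16}$. This choice is independent of $n$ and $j$. For large $n_0$ we have $N\ge2M+m+1$, so (12) yields
$$\int|f-P|^2\|\ell_x\|_*^2dx\le C(C_3WL)^m\Big(\frac{eC_3WL}M\Big)^{2M}\|f\|_2^2\le e^{-2N}\|f\|_2^2.\tag{13}$$
For large $n_0$ we also have $M-k\ge N/8$. Since $R_1\le L$ and $W\le N$, it follows that
$$\|f-P\|_{C^k(\mathbb B)}\le CN^{m/2+k}e^{-2N}\|f\|_2,\qquad\|P\|_{C^k(\mathbb B)}\le CN^{m/2+k}\|f\|_2.\tag{14}$$

**Step 4. The network.** Define $\gamma$ by
$$\widetilde\gamma(\xi,\omega)=D^{-1}P(\xi/\omega)\,\ell^\sharp(\omega)\,\Phi(\xi,\omega).$$
For $|\alpha|\le N$, the $|\alpha|$-fold primitive of $\ell$ is supported in $[-r,r]$, because $\ell\perp\mathcal P_N$. Hence $\xi^\alpha\omega^{-|\alpha|}\ell^\sharp(\omega)$ is the transform of a distribution supported in $\{0\}\times[-r,r]$. It follows that $\widetilde\gamma$ has type $r+\delta=r'<1$. So $\gamma$ is supported in $V$, and it is real by the symmetry of $\widetilde\gamma$.

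The substitution $\xi=\omega x$ gives
$$(2\pi)^{-m-1}\iint|\widetilde\gamma|^2=D^{-2}\int P(x)^2\|\ell_x\|_*^2\,dx,$$
which is finite by (12) and (13). Thus $\gamma\in L^2(V)$. By Proposition 1, $\gamma_x=D^{-1}P(x)\ell_x$, and (13) proves (8).

For $x\in\mathbb B$, the slice $\gamma_x$ is supported in $[-r',r']$. It is orthogonal to $\mathcal P_N$, since $\gamma_x^\sharp(\omega)=O(|\omega|^N)$. By (9), $S[\gamma](x)=\int\rho\gamma_x$. Using $\int\rho\ell=D$, we get
$$S[\gamma](x)-P(x)=\frac{P(x)}{2\pi D}\int\overline{\rho^\sharp(\omega)}\,\ell^\sharp(\omega)\,(F(x,\omega)-1)\,d\omega .$$
By (1), (9), (11) and (14), the $C^k(\mathbb B)$ norm of the right side is at most $CN^{m/2+k}9^{-N}\|f\|_2$. Together with (14) and $N\ge n$, this proves (7) for large $n_0$. ∎

*Proof of Theorem 2.* Let $\nu\ge\max\{n_0,1/c_0\}$ and $n_j=2^j\nu$. Decompose $f=\sum_{j\ge0}f_j$ orthogonally. Here $\widehat f_0$ is supported in $\{|\xi|\le c_0n_0'\}$ with $n_0':=\nu$, and $\widehat f_j$ is supported in $\{c_0n_j/2<|\xi|\le c_0n_j\}$ for $j\ge1$. (From now on, $n_j$ at $j=0$ means $\nu$.)

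Let $I$ be the finite set of $j$ with $\Psi_{n_j}(1-\varepsilon)\ge\eta$. For $j\in I$, apply Lemma 1 to $n_j$ and $f_j$. Call the resulting objects $D_j,\ell_j,F_j,\gamma_j$, and put $\gamma=\sum_{j\in I}\gamma_j$.

We show that the $\gamma_j$ are almost orthogonal. Fix $\omega$ and $i<j$ in $I$. The spectrum of $f_j$ lies outside the ball of radius $c_0n_j/2$, so
$$\Big|\int f_iF_i\,f_jF_j\,dx\Big|\le\frac{2\|\nabla_x(f_iF_iF_j)\|_2\|f_j\|_2}{c_0n_j}\le C2^{i-j}\|f_i\|_2\|f_j\|_2 .$$
By Schur's test,
$$\int\Big|\sum_{j\in I}D_j^{-1}\ell_j^\sharp(\omega)f_j(x)F_j(x,\omega)\Big|^2dx\le C\sum_{j\in I}D_j^{-2}|\ell_j^\sharp(\omega)|^2\|f_j\|_2^2 .$$
Integrate against $|\omega|^md\omega$, and add the errors (8) using Cauchy–Schwarz. Proposition 1 then gives
$$\|\gamma\|_2^2\le C\sum_{j\in I}D_j^{-2}\|f_j\|_2^2 .$$

Let $\chi$ be a fixed smooth cutoff supported inside $\mathbb B$ and equal to $1$ on $\{|x|\le R\}$. Put $v=\chi\sum_{j\in I}(f_j-S[\gamma_j])$. By (7), $\|v\|_{H^k}\le Ce^{-\nu}\|f\|_2$. On $K$ we have $f-v-S[\gamma]=\sum_{j\notin I}f_j$. Therefore
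$$J_\eta(f-v)\le\sum_{j\notin I}\|f_j\|_2^2+C\sum_{j\in I}\frac{\eta^2\|f_j\|_2^2}{\Psi_{n_j}(1-\varepsilon)^2}\le C\sum_jw_{n_j}(1-\varepsilon)\|f_j\|_2^2 .$$
On the spectrum of $f_j$ we have $n_j\le\nu+2|\xi|/c_0$. The monotonicity of $w_n$ completes the proof. ∎

### B.3 Theorem 3

**Lower bound.** Choose an open ball $\Omega_0\subset\Omega\cap\{|x|<\varepsilon\}$ with centre $x_0$, and a function $0\ne\zeta\in C_c^\infty(\Omega_0-x_0)$. Let $f_n$ be $\zeta(n(x-x_0))$, normalized in $H^s$. These functions are supported in a common compact subset of $\Omega_0$, and $\|f_n\|_2\ge cn^{-s}$.

Take $A_0$ from Proposition 3 on $\Omega_0$. By scaling, $t_{f_n}(A_0n)/\|f_n\|_2=t_\zeta(A_0)/\|\zeta\|_2$. This ratio is positive because $\widehat\zeta$ is entire. Hence
$$\min_{p\in\mathcal P_n}\|f_n-p\|_{L^2(\Omega_0)}\ge cn^{-s}.\tag{15}$$
Apply (3) on $\overline{\Omega_0}$, where $\lambda_+\le(1+\varepsilon)\lambda$. The error on $K$ is at least the error on $\Omega_0$, so $E(f_n;B)\ge cn^{-s}-B\Psi_n((1+\varepsilon)\lambda)$.

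**Upper bound.** Write $\Psi_n=\Psi_n((1-\varepsilon)\lambda)$ and $G_\eta=\sup_{\|f\|_{H^s}\le1}J_\eta(f)^{1/2}<\infty$. Apply Theorem 2 with $k=\lceil s\rceil$, and fix $\nu$ so large that $\|v\|_{H^s}\le\frac12\|f\|_{H^s}$. Since $J_\eta^{1/2}$ is a seminorm and $\nu+C|\xi|\le C'(1+|\xi|)$,
$$G_\eta\le\tfrac12G_\eta+C_4\sup_{n\ge1}n^{-s}\min\{1,\eta/\Psi_n\}.$$

Take any $\Delta>\sup_n(4C_4n^{-s}-B\Psi_n)_+$, and put $\eta=\Delta/B$. For every $n$,
$$4C_4n^{-s}\min\{1,\eta/\Psi_n\}\le(\Delta+B\Psi_n)\min\{1,\eta/\Psi_n\}\le2\Delta.$$
Hence $G_\eta\le\Delta$. For $\|f\|_{H^s}\le1$, the minimizer in $J_\eta(f)$ thus has error at most $\Delta$ and norm at most $\Delta/\eta=B$. This proves the upper bound with $C=4C_4$. ∎

### B.4 Theorem 4

For a function $u$ on $V$, put $\|u\|_d^2=\frac{|V|}d\sum_ju(a_j,b_j)^2$. The dual formula for the distance to a convex set gives
$$E(f;B)=\sup_{\|h\|_K\le1}\big(\langle f,h\rangle-B\|S^*[h]\|_{L^2(V)}\big).$$
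The same formula holds for $E_d$, with $\|\cdot\|_d$ in place of $\|\cdot\|_{L^2(V)}$.

(a) Jensen's inequality gives $\mathbb E\|S^*[h]\|_d\le\|S^*[h]\|_{L^2(V)}$, which proves the first claim. Put $\sigma_j(x)=\sigma(a_j\cdot x-b_j)$ and $T_d=\frac{|V|}d\sum_j\sigma_j\otimes\sigma_j$. The two formulas show that $|E_d-E|\le B\|T_d-SS^*\|^{1/2}$ for all $f$. Since $\mathbb E\|\sigma_j\|_K^2<\infty$, the strong law of large numbers for Hilbert–Schmidt operators gives $T_d\to SS^*$ almost surely.

(b) We use Theorem 1 of Cohen et al. (2013). It says the following about an $M$-dimensional function space on a probability space, on which $\|q\|_\infty^2\le\kappa\,\mathbb Eq^2$. With probability at least $1-2Me^{-cd/\kappa}$, the mean of $q^2$ over $d$ independent samples lies in $[\frac12\mathbb Eq^2,\frac32\mathbb Eq^2]$ for all $q$ in the space.

For $q\in\mathcal P_n$ on the convex body $V$, Markov's inequality reads $\|\nabla q\|_\infty\le Cn^2\lambda^{-1}\|q\|_\infty$ (Wilhelmsen, 1974). Thus $|q|\ge\frac12\|q\|_\infty$ on a fraction at least $cn^{-2m-2}$ of $V$. We may therefore take $\kappa=Cn^{2m+2}$, and $M\le n^{m+1}$. With probability at least $1-\delta$, all such $q$ satisfy $\|q\|_{L^2(V)}\le2\|q\|_d$.

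If $\|h\|_K\le1$, then $S^*[h]$ is uniformly within $|K|^{1/2}e_n$ of some $q\in\mathcal P_n$ on $V$. Consequently
$$\|S^*[h]\|_{L^2(V)}\le2\|S^*[h]\|_d+3(|V||K|)^{1/2}e_n .$$
Inserting this in the dual formulas proves (b). ∎

## C Proofs for Examples

### C.1 A Lower Bound for the Profile

Each activation in Corollaries 1 and 2 satisfies
$$\sigma^{(q)}(t)=\pm\int_0^\infty\cos(\omega t)\,\omega^q\varsigma(\omega)\,d\omega$$
for some $\varsigma>0$. For $t_+^k$, this holds in the sense of distributions. Up to constant factors, the data are as follows.

| $\sigma$ | $q$ | $\varsigma(\omega)$ |
|---|---|---|
| tanh | $1$ | $1/\sinh(\pi\omega/2)$ |
| logistic | $1$ | $1/\sinh(\pi\omega)$ |
| softplus | $2$ | $1/(\omega\sinh(\pi\omega))$ |
| erf | $1$ | $\omega^{-1}e^{-\omega^2/4}$ |
| $(e^{-t^2/2})^{(j)}$ | $j\bmod2$ | $\omega^je^{-\omega^2/2}$ |
| $t_+^k$ | $k+1$ | $\omega^{-k-1}$ |

We use a binomial filter of the kind familiar from wavelet theory (Daubechies, 1988):
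$$Q_n(u)=\sum_{j=n}^{2n}\binom{2n}ju^j(1-u)^{2n-j}.$$
This is a binomial tail probability. Hence $u^n\le Q_n(u)\le1$ on $[0,1]$, and $Q_n\ge\frac12$ on $[\frac12,1]$. For $n\ge\max\{q,1\}$ and $0<\tau\le r/(4n+2m+2)$, define
$$\ell^\sharp(\omega)=(i\tau\omega)^{q\bmod2}\,Q_n(\sin^2\tau\omega)\Big(\frac{\sin\tau\omega}{\tau\omega}\Big)^{2m+2}.$$
By Paley–Wiener, $\ell$ is supported in $[-r,r]$. It is orthogonal to $\mathcal P_n$, and $\|\ell\|_*\le C\tau^{-(m+1)/2}$. The function $\ell^\sharp/(i\omega)^q$ is real, even and of constant sign. Integrating by parts $q$ times therefore gives $|\int\sigma\ell|=\int_0^\infty|\ell^\sharp|\varsigma$. By Proposition 2(b),
$$\Psi_n(r)\ge c\,\tau^{(m+1)/2}\int_0^\infty|\ell^\sharp(\omega)|\,\varsigma(\omega)\,d\omega.\tag{$*$}$$

### C.2 Corollary 1

Write $\Lambda=\log B$ and $z=y/\lambda$. The hypothesis gives $\lambda+1/\lambda\le B^{1/C_0}$ and $B\ge2^{C_0}$. Moreover, for $C_0\ge2$,
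$$\frac{\Lambda}{\log2+\frac12\log\Lambda+\Lambda/C_0}\le N_*\le(1+\lambda)\Lambda .$$
By taking $C_0$ large, we may thus assume that $B$ and $N_*$ exceed any fixed constant, that $N_*^s\le B^{1/2}$, and that $|V|\le B^{1/2}$.

**Lower bound.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). If $\sigma$ is holomorphic and bounded by $M$ inside the ellipse with foci $\pm\lambda_+$ and semi-axis sum $\varrho\lambda_+$, then $e_n\le2M\varrho^{-n}/(1-\varrho^{-1})$.

Take the semi-minor axis equal to $y$. Then $M\le C(1+\lambda_++y)e^{2y^2}$ and $\varrho\ge1+y/\lambda_+\ge(1+z)^{1/(1+R)}$. Since $y^2\le\Lambda$, we obtain $e_n\le CB^3(1+z)^{-n/(1+R)}$. For $n_1=\lceil6(1+R)N_*\rceil$, this gives $e_{n_1}\le CB^{-3}$.

Replacing $\sigma$ by its best polynomial approximant shows that
$$\|f-S[\mu]\|_K\ge\operatorname{dist}(f,\mathcal P_n)-|K|^{1/2}\|\mu\|_{TV}\,e_n.\tag{16}$$
By (15), every network with $\|\mu\|_{TV}\le B^2$ has error at least $cn_1^{-s}-C/B\ge c'N_*^{-s}$ on $f_{n_1}$. This covers all three classes in the corollary, since both $\|\gamma\|_1$ and $\sum|c_j|$ are at most $|V|^{1/2}B$.

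**Upper bound.** Put $\omega_0=c_1\Lambda/y$. By the table, we can fix $c_1\le1$ so small that $\varsigma\ge B^{-1/4}$ on $I=[\pi\omega_0/4,\omega_0]$ whenever $B$ is large. Put
$$n=\lfloor c_2N_*\rfloor,\qquad\tau=\min\Big\{\frac\lambda{8n+4m+4},\ \frac1{\omega_0}\Big\},$$
with $c_2\le1/12$ to be chosen. We claim that $|\ell^\sharp|\ge cB^{-1/4}$ on $I$.

If $\tau\omega_0=1$, then $Q_n(\sin^2\tau\omega)\ge\frac12$ on $I$, and the claim is clear. Otherwise, for small $c_2$,
$$\frac4{\tau\omega_0}\le\frac{Cc_2}{c_1}\cdot\frac z{\log(1+z)}\le1+z .$$
On $I$ we have $\sin\tau\omega\ge\tau\omega_0/4$. Hence $|\ell^\sharp|\ge c(1+z)^{-3n}\ge cB^{-1/4}$, which proves the claim.

Since $1/\tau\le C\Lambda B^{1/C_0}$, inequality $(*)$ gives
$$B^{3/4}\Psi_n(\lambda/2)\ge cB^{1/4}(\Lambda B^{1/C_0})^{-(m+1)/2}.$$
For large $C_0$, this exceeds the constant $C$ of Theorem 3 with $\varepsilon=1/2$. With budget $B^{3/4}$, all terms of index at most $n$ in that upper bound then vanish. Therefore
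$$\mathcal E_s(\lambda,B^{3/4})\le CN_*^{-s}.$$
The approximants have $\|\gamma\|_2\le B$ and $\|\gamma\|_1\le B$, which settles the first two classes. For random nets, apply Theorem 4(b) with degree $n_1$ and budget $B^{3/4}$, and use $2B^{3/4}\le B$. ∎

### C.3 Corollary 2

Homogeneity and Proposition 2(a) give $\Psi_n(r)=r^\alpha\Psi_n(1)$. It suffices to treat $n\ge k+1$.

In $(*)$, take $\tau=1/(4n+2m+2)$ and restrict the integral to $\pi/4\le\tau\omega\le1$. This gives $\Psi_n(1)\ge cn^{-\alpha}$.

Conversely, define $\rho^\sharp(\omega)=k!\,(i\omega)^{-k-1}1_{|\omega|>n/6}$. Then $\|\rho\|_{\mathcal A}\le Cn^{-\alpha}$ and $(\sigma-\rho)^{(k+1)}(t)=k!\sin(nt/6)/(\pi t)$. Hence $|(\sigma-\rho)^{(n)}|\le C(n/6)^n$. By Taylor's theorem, $\sigma-\rho$ is uniformly within $C(e/6)^n$ of $\mathcal P_n$ on $[-1,1]$. Thus $\Psi_n(1)\le Cn^{-\alpha}$.

Insert these estimates in Theorem 3. For $s<\alpha$, both suprema are reached, up to constants, at $n\asymp(B\lambda^\alpha)^{1/(\alpha-s)}$. For $s\ge\alpha$ and large $B\lambda^\alpha$, every term vanishes. ∎

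### C.4 Corollary 3

If $n\le(j-1)^{1/m}$, then $\dim\mathcal P_n\le n^m<j$. The upper bound follows from (2) and the min–max principle.

For the lower bound, scale to $\lambda=1$. Let $X$ be spanned by $j$ disjointly supported translates, inside $\Omega$, of a bump of width $cj^{-1/m}$. Every $h\in X$ satisfies $\|\nabla h\|_2\le Cj^{1/m}\|h\|_2$.

Take $n=\lceil C'j^{1/m}\rceil$ with $C'$ large. We may assume $\Psi_n(1-\varepsilon)>0$. For a unit vector $h\in X$, let $f$ be its projection onto the frequencies $|\xi|\le c_0n$. Then $\|h-f\|_2\le1/4$. Lemma 1 gives $\gamma$ with $\|h-S[\gamma]\|_K\le1/2$ and $\|\gamma\|_2\le2/\Psi_n(1-\varepsilon)$. Hence
$$\tfrac12\le\langle h,S[\gamma]\rangle\le\frac{2\|S^*[h]\|_{L^2(V)}}{\Psi_n(1-\varepsilon)}.$$
Since $\dim X=j$, the min–max principle gives $s_j\ge\frac14\Psi_n(1-\varepsilon)$. ∎
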